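# How often can rescaling one feature reverse a maximum margin preference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference learned by a maximum margin method can depend on the units of the features. Montazery and Wilson therefore proposed to retain only those preferences that hold under every rescaling. We determine how complicated this dependence can be for the linear hard-margin model, when just one feature is rescaled. With $m$ consistent preference inputs, the preference between two fixed alternatives can reverse $2^m-1$ times, and no more. With a fixed number $n\ge3$ of features, the maximum is $\Theta(m^{\lfloor (n-1)/2\rfloor})$, and this order is attained within an arbitrarily small range of scale factors. For alternatives that agree on the rescaled feature, we also find the exact maximum number of reversals of a given angular size in a given range. One of our constructions makes the whole set of rescale-optimal weight vectors a curve that follows a prescribed piecewise linear computation. It implies that linear programming descriptions of the features-scaling-invariant relation can need $2^{\Omega((m+n)/\log(m+n))}$ inequalities. Under the Exponential Time Hypothesis, it also implies that the exponent in the running time of a dominance test for this relation cannot be sublinear in $n$.

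*Keywords:* Preference learning; Feature scaling; Solution paths; Lower bounds

## 1. Introduction

A decision support system often has to extrapolate from a few comparisons made by its user. Maximum margin methods [1,2] do this by selecting one linear utility function that agrees with the comparisons. The selection uses the Euclidean norm, so changing the unit of a feature can change the recommendation.

Montazery and Wilson [3], extending [4], address this by considering all rescalings of the features, of the preference inputs, or of both. For rescaling of inputs, they describe the resulting weight vectors by a small linear program. For rescaling of features, they give a polynomial-time test for the case in which all rescalings produce the same weight vector. Their general dominance test, however, uses disjunctive constraints, and is by far the slowest in their experiments.

One might hope to do better when the uncertainty is modest. Perhaps only one unit is in doubt, and only by one per cent. Perhaps the possible weight vectors form just a curve. We show that the problem is exponentially complex even when all of these restrictions hold together.

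Long solution paths are known for other parameters. Murty [5] constructed them for parametric linear programming, and Amenta and Ziegler [6] found the largest order of two-dimensional shadows of polytopes in fixed dimension. The closest work in learning is by Gärtner, Jaggi and Maria [7], whose soft-margin SVM on $m$ points passes through $\Omega(2^{m/2})$ sets of support vectors as the regularisation parameter varies. Mairal and Yu [8] found the exact maximum number of segments of a Lasso path. Those two results count bends, and a bend need not change a given prediction. We count changes of a single prediction, and our parameter is a unit of measurement.

Our constructions use three established ideas: repeated folding of an interval [9,10], writing a piecewise linear network as a difference of monotone convex networks [11], and polyhedra with a least element [12]. Encoding a hard problem along a single path appears in work on the simplex method [13] and on bilevel programs with one leader variable [14]. Related hardness results concern optimisation over Pareto sets [15] and bilevel programs with few follower variables [16]. Here the objective is fixed by the learning method, and we bound the total number of variables.

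*Summary of contributions.* Theorems 6, 8 and 10 give tight bounds on the number of reversals in terms of, respectively, the number of inputs, the number of features, and the size of the reversals. Theorem 7 shows that any piecewise linear computation on an interval can be built into the set of rescale-optimal vectors. Theorems 11 and 12 use it to limit possible improvements to the computational methods of [3].

Section 2 fixes notation. Section 3 proves the exact bound $2^m-1$. Section 4 gives the general construction, and Section 5 considers the size of reversals. Section 6 treats computation, and Section 7 concludes. Proofs not given in the text are in the appendix.

## 2. Preliminaries

### 2.1. Maximum margin preferences and rescaling

We follow the notation of [3]. Alternatives are vectors in $\mathbb R^n$. A *preference input* is the difference between a preferred alternative and a less preferred one. For a finite non-empty set $\Lambda$ of inputs, let
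$$\Lambda^{\ge}=\{w\in\mathbb R^n:\lambda\cdot w\ge1\text{ for all }\lambda\in\Lambda\}.$$
We always assume that $\Lambda$ is *consistent*, i.e., that $\Lambda^\ge\neq\emptyset$. The *tight set* of $w\in\Lambda^\ge$ is $\Theta_w=\{\lambda\in\Lambda:\lambda\cdot w=1\}$.

For $S\subseteq\mathbb R^n$, we write $co(S)$ for the convex cone generated by $S$, and put $S^*=\{\gamma:\gamma\cdot w\ge0\text{ for all }w\in S\}$. The relation $\alpha\succcurlyeq_S\beta$ means that $\alpha-\beta\in S^*$. Pointwise multiplication is denoted by $\odot$, and $x_+=\max(x,0)$.

The maximum margin weight vector $\omega^\star_\Lambda$ is the point of $\Lambda^\ge$ with least norm. If the features are rescaled by a strictly positive vector $\tau$, then the learned weight vector, expressed in the original units, is $\tau\odot\omega^\star_{\Lambda\odot\tau}$. It is the unique minimiser of $\sum_jw(j)^2/\tau(j)^2$ over $\Lambda^\ge$.

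These vectors are called *rescale-optimal*, and they form the set $\mathrm{SF}(\Lambda)$. The features-scaling-invariant relation $\succcurlyeq^{\mathrm F}_\Lambda$ is $\succcurlyeq_{\mathrm{SF}(\Lambda)}$.

### 2.2. Rescaling of one feature

For $\sigma>0$, put $\tau_\sigma=(\sigma,1,\dots,1)$ and $w_\sigma=\tau_\sigma\odot\omega^\star_{\Lambda\odot\tau_\sigma}$.

**Definition 1** (*Reversals*). The preference between $\alpha$ and $\beta$ *reverses $r$ times* if there are $\sigma_0<\dots<\sigma_r$ such that the numbers $(\alpha-\beta)\cdot w_{\sigma_i}$ are non-zero and alternate in sign. Let $R(m,n)$ be the largest such $r$, over all $\alpha,\beta\in\mathbb R^n$ and all consistent sets of at most $m$ inputs.

**Example 1.** Let $\Lambda=\{(2,1,0),(1,2,1)\}$, $\alpha=(2,0,0)$ and $\beta=(0,1,6)$. The vector $w_\sigma$ is a positive multiple of $(2\sigma^2,1,0)$ for $\sigma^2\le1/2$, and of $(\sigma^2,2,1)$ for $\sigma^2\ge3$. At $\sigma^2=1/8,\,1/2,\,3,\,5$, the preferred alternatives are $\beta,\alpha,\beta,\alpha$. Thus two inputs can produce three reversals.

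We write weight vectors as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Let
$$\varphi(s)=\min\{\|y\|^2/2:(s,y)\in\Lambda^\ge\},$$
with value $+\infty$ if there is no such $y$. This is a convex function. Where it is finite, let $y(s)$ be the unique minimiser.

**Lemma 1.** *The following hold for every consistent $\Lambda$.*

(i) *A point $w=(s,y)\in\Lambda^\ge$ equals $w_\sigma$ if and only if $(s/\sigma^2,y)\in co(\Theta_w)$. In that case $y=y(s)$ and $\Theta_w\ne\emptyset$.*

(ii) *The vector $w_\sigma$ is continuous in $\sigma$, and its first coordinate is monotone.*

(iii) *If $s>0$ and $\varphi$ has a subgradient $g<0$ at $s$, then $(s,y(s))=w_\sigma$ for $\sigma^2=-s/g$.*

## 3. Counting reversals

### 3.1. Upper bounds

**Lemma 2.** *If the preference between $\alpha$ and $\beta$ reverses $r$ times, then $\Lambda^\ge$ contains $r$ points orthogonal to $\alpha-\beta$ whose tight sets are non-empty and pairwise distinct.*

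**Proof.** Put $\gamma=\alpha-\beta$, and take $\sigma_0,\dots,\sigma_r$ as in Definition 1. By continuity there are $z_i\in(\sigma_{i-1},\sigma_i)$ with $\gamma\cdot w_{z_i}=0$. The tight sets of these points are non-empty by Lemma 1(i).

Suppose that $w_{z_i}$ and $w_{z_j}$, with $i<j$, have the same tight set $\Delta$. Let $\Delta'$ be obtained by deleting the first coordinate of each element of $\Delta$. Every point $(s,y)$ on the segment between $w_{z_i}$ and $w_{z_j}$ is feasible and tight on $\Delta$. By Lemma 1(i), it also satisfies $y\in co(\Delta')$. These are the optimality conditions for the problem defining $y(s)$, so $y=y(s)$.

The first coordinate of $w_{\sigma_i}$ lies between those of the two endpoints, by Lemma 1(ii). Hence $w_{\sigma_i}$ is on the segment. This gives $\gamma\cdot w_{\sigma_i}=0$, a contradiction. □

**Proposition 3.** *We have $R(m,n)\le2^m-1$. For $n\ge3$ and $L=\lfloor(n-1)/2\rfloor$, we also have $R(m,n)\le2^n\binom{m+n}{L}$.*

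**Proof.** The first bound counts the non-empty subsets of $\Lambda$.

For the second, choose a simplex in the hyperplane $(\alpha-\beta)^\perp$ that contains the points of Lemma 2. Its intersection with $\Lambda^\ge$ is a polytope of dimension $d\le n-1$ with at most $m+n$ facets. The points have different tight sets, so they lie in the relative interiors of different faces.

The bound is immediate for $d\le1$. Otherwise, the Upper Bound Theorem [17] says that the polytope has no more faces than a dual cyclic $d$-polytope with the same number of facets. That polytope has at most $2\binom{m+n}{\lfloor d/2\rfloor}$ vertices. It is simple, so each vertex belongs to $2^d$ faces. The bound follows. □

### 3.2. Attaining the bound $2^m-1$

The next lemma folds a function repeatedly. Each fold doubles the number of crossings of a threshold, and adds one more crossing in a region where the function used to vanish.

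**Lemma 4.** *For each $m\ge1$ there are numbers $d_k>0$ and $T_1>\dots>T_m>0$, and linear forms $G_k$ in $k$ variables, with $G_0=0$, having the following property. Define, for $k=1,\dots,m$,*
$$h_k(t)=\bigl(d_k(t-T_k)-G_{k-1}(h_1(t),\dots,h_{k-1}(t))\bigr)_+ .$$
*Then $G_m(h_1(t),\dots,h_m(t))-1$ takes non-zero values of alternating sign at $2^m$ increasing values of $t$, all greater than $T_m$.*

Such a recursion can be approximated by a minimum norm problem, using one constraint for each step.

**Lemma 5.** *For $k=1,\dots,m$, let $q_k(X)$ be an affine function of $X_1,\dots,X_{k-1}$. Define $\bar X$ recursively by $\bar X_k=q_k(\bar X)_+$. As $\kappa\to\infty$, the minimiser of $\sum_k\kappa^{-2k}X_k^2$ subject to $X_k\ge q_k(X)$ for all $k$ converges to $\bar X$.*

**Theorem 6.** *For all $m\ge1$ and $n\ge m+1$, we have $R(m,n)=2^m-1$.*

**Proof.** By Proposition 3, only a construction is needed. We may take $n=m+1$, since further features can be identically zero.

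Use the data of Lemma 4, and write $X_k=\kappa^ky(k)$, where $y(k)$ here denotes the $k$th coordinate of $y$. Consider the constraints
$$X_k+G_{k-1}(X_1,\dots,X_{k-1})+d_kT_ks\ \ge\ d_k\qquad(k=1,\dots,m).\tag{1}$$
After division by $d_k$, each has the form $\lambda_k\cdot(s,y)\ge1$. Let $\Lambda=\{\lambda_1,\dots,\lambda_m\}$, and define $\gamma$ by $\gamma\cdot(s,y)=G_m(X)-s$.

The system is triangular, so it is feasible for every $s$. At $s=1/T_m$ the choice $y=0$ is feasible, whereas for $s<1/T_m$ it violates the last constraint. Thus $\varphi(1/T_m)=0$, and $\varphi(s)>0$ for smaller $s$. All subgradients of $\varphi$ on $(0,1/T_m)$ are therefore negative. By Lemma 1(iii), every $s$ in this interval is the first coordinate of some $w_\sigma$.

Fix one of the $2^m$ values $t$ from Lemma 4, and put $s=1/t$. By induction on $k$, the recursion of Lemma 5 for the system (1) gives $\bar X_k=s\,h_k(t)$. Hence, as $\kappa\to\infty$, the inner product of $\gamma$ with the minimum norm solution at this $s$ tends to
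$$s\bigl(G_m(h_1(t),\dots,h_m(t))-1\bigr).$$
For large enough $\kappa$, all $2^m$ signs agree with their limits. By Lemma 1(ii), the corresponding scale factors occur in monotone order. So the preference between $\gamma$ and $0$ reverses $2^m-1$ times. □

In this example, by Lemma 2, every non-empty subset of the inputs is the tight set for some unit of the first feature.

## 4. Prescribing the rescale-optimal set

Theorem 6 relies on the relative scales of the other features. We now give a construction that controls all rescalings at once.

### 4.1. Realising piecewise linear programs

**Definition 2** (*Program*). A *program with $L$ steps* is a sequence of functions
$$f_0(x)=x,\qquad f_k(x)=\psi_k\bigl(\ell_k(f_0(x),\dots,f_{k-1}(x))\bigr)\quad(k=1,\dots,L).$$
Here $\ell_k$ is a linear form, and $\psi_k:\mathbb R\to\mathbb R$ is continuous and piecewise linear with $p_k$ explicitly listed pieces. All coefficients are rational.

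**Theorem 7.** *Given a program with $L\ge1$ steps and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time a consistent set $\Lambda\subseteq\mathbb Q^{2L+1}$ of at most $1+\sum_k(p_k+3)$ inputs with the following properties. There is a polygonal curve*
$$W(x)=(M+x,\,u_1(x),v_1(x),\dots,u_L(x),v_L(x)),\qquad 0\le x\le1,$$
*where $M$ is a constant, such that $u_k(x)-v_k(x)=f_k(x)$ for $k=1,\dots,L$, and*
$$\mathrm{SF}(\Lambda)=\{w_\sigma:|\sigma-1|\le\varepsilon\}=W([0,1]).$$

**Proof.** *The inequalities.* Write $\psi_k$ as an affine function plus multiples of $(z-z_i)_+$, where $z_i$ ranges over its breakpoints. Separating the positive and negative multiples gives $\psi_k=\psi_k^+-\psi_k^-$ with both terms convex. Thus $\psi_k^\pm$ is the maximum of a non-empty set $A_k^\pm$ of affine functions, with $|A_k^+|+|A_k^-|\le p_k+1$.

Regard $x$ and $y=(u_1,v_1,\dots,u_L,v_L)$ as variables, and put
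$$z_k=\ell_k(x,u_1-v_1,\dots,u_{k-1}-v_{k-1}).$$
Choose an integer $C$ greater than the absolute value of every coefficient, including the constant term, of all the expressions $h(z_k)$ with $h\in A_k^\pm$. Set
$$H=(4CL)^L,\qquad K=\lceil3LH/\varepsilon\rceil,\qquad M=2K^3.$$
Let $B_k=C\bigl(3-x+\sum_{j<k}(u_j+v_j)\bigr)$, with the extra term $K(K+1-x)$ added when $k=L$. Impose
$$u_k\ge B_k+h(z_k)\quad(h\in A_k^+),\qquad v_k\ge B_k+h(z_k)\quad(h\in A_k^-).\tag{2}$$
By the choice of $C$, each right-hand side has the form
$$c-ax+(\text{a non-negative combination of the }u_j,v_j\text{ with }j<k),\qquad c>a>0.\tag{3}$$

For $x\in[0,1]$, define $\bar y(x)$ recursively by
$$u_k=B_k+\psi_k^+(z_k),\qquad v_k=B_k+\psi_k^-(z_k),$$
and put $W(x)=(M+x,\bar y(x))$. Then $u_k-v_k=f_k(x)$. Induction using (3) shows that the coordinates of $\bar y$ are positive, non-increasing and piecewise linear. It also shows that every solution of (2) at $x$ satisfies $y\ge\bar y(x)$ coordinatewise.

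Add the $2L+1$ inequalities
$$x\ge0,\qquad y\ge\bar y(1).\tag{4}$$
For every $x\ge0$, the system (2), (4) has the coordinatewise least solution $\bar y(\min(x,1))$.

Now substitute $x=s-M$ and move all variables to the left. The constants remaining on the right are the numbers $c+aM$, the number $M$, and the coordinates of $\bar y(1)$. All are positive. Dividing by them expresses the system as $\Lambda^\ge$, for a consistent $\Lambda$ of the stated size. The numbers $H$, $K$, $M$ and the coordinates of $\bar y(1)$ have polynomial bit length, so the construction takes polynomial time.

*Every rescale-optimal vector is on the curve.* A feasible point $(M+x,y)$ is coordinatewise at least the feasible, positive point $W(\min(x,1))$. Unless the two are equal, the latter has a smaller norm under every rescaling. Hence $\mathrm{SF}(\Lambda)\subseteq W([0,1])$.

*A small range of scale factors covers the curve.* For $x\in[0,1]$ we have $\varphi(M+x)=\|\bar y(x)\|^2/2$. Thus $g=\bar y(x)\cdot\bar y'(x)$ is a subgradient at $M+x$, where we take the right derivative for $x<1$ and the left derivative at $x=1$.

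Without the extra term in $B_L$, the constants in (3) are less than $4C$, and the other coefficients have absolute value less than $2C$. By induction, the values and absolute slopes at step $k$ would then be at most $(4CL)^k\le H$.

The extra term affects only the last two coordinates. Their values lie in $[K^2,K^2+K+H]$, and their absolute slopes lie in $[K,K+H]$. Consequently,
$$2K^3\le-g\le2(K+H)^3+(2L-2)H^2\le2(K+LH)^3.$$
By Lemma 1(iii), $W(x)=w_\sigma$ for $\sigma^2=(M+x)/(-g)$. This value satisfies
$$1-\varepsilon\le(1+\varepsilon/3)^{-3}\le\sigma^2\le1+\frac1{2K^3}\le1+\varepsilon .$$
Therefore $W([0,1])\subseteq\{w_\sigma:|\sigma-1|\le\varepsilon\}\subseteq\mathrm{SF}(\Lambda)$, which completes the proof. □

In particular, every linear combination of $f_1,\dots,f_L$ equals $\gamma\cdot W(x)$ for a vector $\gamma$ with first coordinate zero. It is thus the utility difference between two alternatives that agree on the feature being rescaled.

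### 4.2. A fixed number of features

Let $Z_p$ be the zigzag function with $p$ pieces that interpolates the values $Z_p(j/p)=j\bmod2$ for $j=0,\dots,p$. On $[0,1]$, $Z_p(x)$ is the distance from $px$ to the nearest even integer. It follows that the $L$-fold composition of $Z_p$ equals $Z_{p^L}$ on this interval.

**Theorem 8.** *Let $n\ge3$, $m\ge4n$ and $L=\lfloor(n-1)/2\rfloor$. Then*
$$\Bigl(\frac{m}{2L}\Bigr)^L\le R(m,n)\le\Bigl(\frac{55m}{L}\Bigr)^L .$$
*For every $\varepsilon\in(0,1)$, the lower bound can be achieved with scale factors in $[1-\varepsilon,1+\varepsilon]$ and with alternatives that agree on the first feature.*

**Proof.** We have $n\le4L$ and $m+n\le5m/4$. Proposition 3 therefore gives
$$R(m,n)\le16^L\Bigl(\frac{5em}{4L}\Bigr)^L\le\Bigl(\frac{55m}L\Bigr)^L.$$

For the lower bound, we may assume that $\varepsilon$ is rational. Put $p=\lfloor(m-1)/L\rfloor-3$, so that $p\ge m/L-4\ge m/(2L)$. Apply Theorem 7 to the program
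$$f_k=Z_p(f_{k-1})\quad(k<L),\qquad f_L=Z_p(f_{L-1})-\tfrac12.$$
This uses at most $m$ inputs and $2L+1\le n$ features. Add a zero feature if necessary.

At the points $x=j/p^L$, the difference $u_L-v_L$ alternates between $-1/2$ and $1/2$. By Lemma 1(ii), the preference between the unit vectors of these two coordinates reverses $p^L$ times. □

## 5. Reversals of a given size

The preceding counts include preferences that are very close to ties. We now determine what happens when these are excluded.

**Definition 3** (*Size of reversals*). Let $\gamma=\alpha-\beta$ be non-zero with first coordinate zero, so that $\tau_\sigma$ leaves it unchanged. A sequence of reversals has *size at least $\delta$* if, for each $\sigma_i$ in Definition 1, the angle between $\gamma$ and the hyperplane orthogonal to $\omega^\star_{\Lambda\odot\tau_{\sigma_i}}$ is at least $\delta$.

**Lemma 9.** *If $\sigma'/\sigma=e^t$, then the cosine of the angle between $\omega^\star_{\Lambda\odot\tau_\sigma}$ and $\omega^\star_{\Lambda\odot\tau_{\sigma'}}$ is at least $1/\cosh(t/2)$.*

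**Theorem 10.** *Let $0<\delta<\pi/4$ and $\rho>1$. Over all consistent input sets, and all pairs of alternatives that agree on the first feature, the maximum number of reversals of size at least $\delta$ with scale factors in $[1,\rho]$ is*
$$\left\lfloor\frac{\ln\rho}{2\ln\tan(\pi/4+\delta)}\right\rfloor .$$
*The maximum is attained with three features.*

**Proof.** Put $c=\cos2\delta$ and $\eta=2\ln\tan(\pi/4+\delta)$, so that $c\cosh(\eta/2)=1$.

At consecutive scale factors, one weight vector makes an angle of at most $\pi/2-\delta$ with $\gamma$, and the other makes an angle of at least $\pi/2+\delta$. They are therefore at least $2\delta$ apart. Lemma 9 gives $\ln(\sigma_i/\sigma_{i-1})\ge\eta$, which proves the upper bound.

For $j=0,\dots,\lfloor(\ln\rho)/\eta\rfloor$, let $\sigma_j=e^{j\eta}$ and define
$$a_j=\bigl(\sqrt{c/2},\ 1/\sqrt2,\ (-1)^j\sin\delta\bigr),\qquad b_j=\sigma_j^{-1/2}\,\tau_{\sigma_j}\odot a_j,\qquad \lambda_j=\sigma_j^{1/2}\,\tau_{1/\sigma_j}\odot a_j .$$
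Let $\Lambda$ consist of the vectors $\lambda_j$. Each $a_j$ is a unit vector, so $\lambda_j\cdot b_j=1$. Since $1/2-\sin^2\delta=c/2$, for $i\ne j$ we have
$$\lambda_i\cdot b_j\ge\sqrt{\frac{\sigma_i}{\sigma_j}}\Bigl(\frac{\sigma_j}{\sigma_i}\,\frac c2+\frac c2\Bigr)=c\cosh\frac{(j-i)\eta}2\ge1 .$$
Thus $b_j\in\Lambda^\ge$. Dividing its first coordinate by $\sigma_j^2$ gives $\lambda_j/\sigma_j$, so $b_j=w_{\sigma_j}$ by Lemma 1(i).

Hence $\omega^\star_{\Lambda\odot\tau_{\sigma_j}}$ is a positive multiple of $a_j$. The choice $\gamma=(0,0,1)$ attains the bound. □

## 6. Limits on the computation of inferences

Fix a rational $\varepsilon\in(0,1)$. Write $\alpha\succcurlyeq^\varepsilon_\Lambda\beta$ if $(\alpha-\beta)\cdot w_\sigma\ge0$ whenever $|\sigma-1|\le\varepsilon$. This is a much more modest robustness requirement than $\alpha\succcurlyeq^{\mathrm F}_\Lambda\beta$. Nevertheless, the two relations coincide on the input sets of Theorem 7.

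### 6.1. Dependence on the number of features

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. Instances below have rational entries, and $|I|$ denotes their length in bits.

**Theorem 11.** *Deciding $\alpha\succcurlyeq^\varepsilon_\Lambda\beta$ is coNP-complete. For each of $\succcurlyeq^\varepsilon_\Lambda$ and $\succcurlyeq^{\mathrm F}_\Lambda$:*

(i) *non-dominance is W[1]-hard with parameter $n$;*

(ii) *assuming ETH, dominance cannot be decided in time $f(n)|I|^{o(n)}$ for any function $f$.*

*The hardness statements hold even when $\mathrm{SF}(\Lambda)$ is a polygonal curve.*

**Proof.** *Membership.* By Lemma 1(i), $\alpha\not\succcurlyeq^\varepsilon_\Lambda\beta$ exactly when there are $\Delta\subseteq\Lambda$, $\mu\in co(\Delta)$ and $w\in\Lambda^\ge$ such that:

- $w$ is tight on $\Delta$, and $(\alpha-\beta)\cdot w<0$;
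- $w(j)=\mu(j)$ for all $j>1$;
- $w(1)$ lies between $(1-\varepsilon)^2\mu(1)$ and $(1+\varepsilon)^2\mu(1)$.

Once $\Delta$ and the sign of $\mu(1)$ have been guessed, this can be checked by linear programming.

*The reduction.* Consider the following problem. We are given $k$ lists of $q$ integers, with entries $a_{ij}$, and an integer $T$. Can one entry be chosen from each list so that the sum is $T$?

For $j=1,\dots,q$, let
$$J_j=\Bigl[\frac{2j-2}{2q-1},\frac{2j-1}{2q-1}\Bigr].$$
The function $Z_{2q-1}$ maps each $J_j$ onto $[0,1]$. Let $E_i$ equal $a_{ij}$ on $J_j$, be linear on each gap between these intervals, and be constant on each side of $[0,1]$. Let $P$ be a common integer Lipschitz constant for the $E_i$, and let $D(z)$ be the distance from $z$ to $\bigcup_jJ_j$.

Put $x_1=x$ and $x_{i+1}=Z_{2q-1}(x_i)$, and define
$$F(x)=\Bigl|\sum_{i=1}^kE_i(x_i)-T\Bigr|-\frac12+P\sum_{i=1}^kD(x_i).$$

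For any indices $j_1,\dots,j_k$, taking successive preimages gives an $x\in[0,1]$ with $x_i\in J_{j_i}$ for all $i$. So if the list problem has a solution, then $F$ takes the value $-1/2$.

Suppose that it has no solution. Given $x$, let $J_{j_i}$ be an interval nearest to $x_i$. Then $|E_i(x_i)-a_{ij_i}|\le PD(x_i)$, and hence
$$F(x)\ge\Bigl|\sum_ia_{ij_i}-T\Bigr|-\frac12\ge\frac12 .$$

The function $F$ is a linear combination of the steps of a program with $3k$ steps, each having $O(q)$ pieces. Theorem 7 gives, in polynomial time, an input set with $n=6k+1$ and a vector $\gamma$ with $\gamma\cdot W(x)=F(x)$. Under either relation, $\gamma$ dominates $0$ if and only if the list problem has no solution.

*Hardness of the list problem.* The remaining arguments are standard (compare [18,19]). Lists of the form $(0,a_i)$ express Subset Sum, which gives coNP-hardness.

For (i), we reduce from the W[1]-hard problem of finding a clique of size $b$ in a graph with vertices $1,\dots,N$. Use vectors with a coordinate $(i,j)$ for each ordered pair of distinct elements of $\{1,\dots,b\}$. For each $i$, form a list with one vector for each vertex $v$, having $v$ in all coordinates $(i,j)$. For each $i<j$, form a list with one vector for each ordered adjacent pair $(v,v')$, having $-v$ in coordinate $(i,j)$ and $-v'$ in coordinate $(j,i)$. All other entries are zero, and lists are padded by repetition.

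A selection with sum zero exists exactly when the clique exists. Every coordinate of a sum has absolute value less than $N$, so the vectors can be encoded as integers in base $N$. The number of lists depends only on $b$.

For (ii), the Sparsification Lemma [20] and the usual reduction to Subset Sum show that, under ETH, Subset Sum on $N$ integers of $O(N)$ bits has no $O(2^{c'N})$ algorithm, for some $c'>0$. Divide the integers into $k$ nearly equal groups, and list the subset sums of each group. The reduction above takes time, and produces an instance of length, at most $(2^{N/k}N)^{O(1)}$, with an exponent independent of $k$. For a sufficiently large constant $k$, an algorithm as in (ii) would contradict this bound. □

Proposition 24 of [3] gives a test for $\succcurlyeq^{\mathrm F}_\Lambda$ using $3^n(m+1)^{n+1}$ linear programs: enumerate a sign pattern and at most $n+1$ tight inputs. Under ETH, its exponent is therefore optimal up to a constant factor.

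Rescaling the inputs as well changes the situation. Proposition 26 of [3] then requires only one linear program for each of the $3^n$ sign patterns, so that dominance problem is fixed-parameter tractable in $n$. Theorem 11 thus gives a worst-case counterpart to the difference in running times reported in [3, Table 2].

### 6.2. Linear programming descriptions

A *linear description* of a set expresses it as a projection of the solution set of a system of linear equations and weak inequalities. Its *size* is the number of inequalities. For rescaling of inputs, Theorem 7 of [3] identifies the set of weight vectors as $co(\Lambda)\cap\Lambda^\ge$, which has a description of size $2m$.

No comparable result is possible for features, even if $\mathrm{SF}(\Lambda)$ may be replaced by any set inducing the same relation. We use the following theorem of Göös, Jain and Watson [21]. There is an infinite family of bounded-degree graphs such that, for a member with $N$ vertices, every linear description of its independent set polytope has size $2^{\Omega(N/\log N)}$. This polytope is the convex hull of the indicator vectors of the independent sets.

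**Theorem 12.** *There are consistent sets $\Lambda$ of $m$ inputs in $\mathbb Q^n$, with $m+n$ arbitrarily large, for which the following holds. If $\succcurlyeq_S$ equals $\succcurlyeq^{\mathrm F}_\Lambda$, then every linear description of $S$, or of the dominance cone $S^*$, has size $2^{\Omega((m+n)/\log(m+n))}$. The same holds for $\succcurlyeq^\varepsilon_\Lambda$.*

**Proof.** Take one of the graphs above. Let $E(z)$ be $0$ for $z\le1/3$, be $1$ for $z\ge2/3$, and be linear in between. Put $x_1=x$, $x_{i+1}=Z_3(x_i)$ and $b_i=E(x_i)$. As $x$ ranges over $[0,1]$, the vector $b=(b_1,\dots,b_N)$ stays in $[0,1]^N$ and visits every point of $\{0,1\}^N$. Define
$$\pi=\sum_i\min(b_i,1-b_i)+\sum_{\text{edges }ij}(b_i+b_j-1)_+ .$$
This is non-negative, and it is zero exactly when $b$ is the indicator vector of an independent set.

A program with $\Theta(N)$ steps, each with at most three pieces, computes all these terms and the constant function $1$. Apply Theorem 7, so that $m+n=\Theta(N)$. There are linear maps $\hat b$, $\hat\pi$ and $\hat e$ whose values at $W(x)$ are $b$, $\pi$ and $1$.

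Let $Q=co(\mathrm{SF}(\Lambda))$. This cone is finitely generated, since the curve is polygonal. A point $w\in Q$ has $\hat e(w)=1$ and $\hat\pi(w)=0$ exactly when it is a convex combination of points of the curve at which $\pi=0$. The image of this section of $Q$ under $\hat b$ is therefore the independent set polytope. So every linear description of $Q$ has size $2^{\Omega(N/\log N)}$.

Finally, suppose that a non-empty set $U$ consists of those $u$ for which $Au+Bz\ge c$ and $A'u+B'z=c'$ hold for some $z$. By linear programming duality, $v\in U^*$ if and only if there are $\xi\ge0$ and $\xi'$ with
$$A^{\top}\xi+A'^{\top}\xi'=v,\qquad B^{\top}\xi+B'^{\top}\xi'=0,\qquad c\cdot\xi+c'\cdot\xi'\ge0 .$$
Passing from $U$ to $U^*$ thus increases the size by at most one. If $S$ induces either of the two relations, then $S^*=Q^*$ and $S^{**}=Q$. The result follows. □

For $\succcurlyeq^{\mathrm F}_\Lambda$, the exponent is optimal up to the logarithm. By [3, Theorem 23], membership of a feasible point in $\mathrm{SF}(\Lambda)$ depends only on its tight set and sign pattern. There are at most $2^m3^n$ such cells. The closure of each is a pointed polyhedron with $2^{O(m+n)}$ vertices and extreme rays. Together these give $2^{O(m+n)}$ inequalities that define the dominance cone.

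## 7. Summary and discussion

Changing one unit of measurement can reverse a maximum margin preference once for every non-empty subset of the inputs, and this is the exact maximum. We have also found the order of the maximum for each fixed number $n\ge3$ of features. For alternatives that agree on the rescaled feature, we have found its exact value for reversals of a prescribed size.

The results mark a limit for the approach of [3]. The case in which $\mathrm{SF}(\Lambda)$ is a single point can be recognised and solved in polynomial time [3, Corollary 14]. When it is a curve, dominance can already be intractable and have no small linear description.

These lower bounds concern exact inference in the worst case. The constructions of Sections 3 and 4 use numbers of very different magnitudes, and Theorem 10 shows that the many reversals within a short range in Theorem 8 must involve near-ties. We leave open the exact value of $R(m,n)$ for $3\le n\le m$, and the expected number of reversals after a small random perturbation of the inputs.

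## Appendix

### Results in Section 2

**Proof of Lemma 1.** (i) The stated condition is the Karush–Kuhn–Tucker condition for minimising $(s^2/\sigma^2+\|y\|^2)/2$ over the polyhedron $\Lambda^\ge$. A minimiser must minimise $\|y\|$ for its value of $s$, so $y=y(s)$. Its tight set is non-empty because $0\notin\Lambda^\ge$.

(ii) Write $w_\sigma=(s,y)$ and $w_{\sigma'}=(s',y')$. Optimality gives
$$\sigma^{-2}s(s'-s)+y\cdot(y'-y)\ge0,\qquad \sigma'^{-2}s'(s-s')+y'\cdot(y-y')\ge0.\tag{5}$$
Adding these inequalities and rearranging yields
$$\sigma'^{-2}(s'-s)^2+\|y'-y\|^2\le(\sigma^{-2}-\sigma'^{-2})\,s\,(s'-s).$$
This implies that $w_{\sigma'}\to w_\sigma$ as $\sigma'\to\sigma$. If $s=0$ for some $\sigma$, it implies that the path is constant. Otherwise the first coordinate has constant sign, by continuity. Since $s(s'-s)\ge0$ for $\sigma'>\sigma$, that coordinate is monotone.

(iii) For the stated $\sigma$, zero is a subgradient at $s$ of the convex function $z\mapsto z^2/(2\sigma^2)+\varphi(z)$. Hence $(s,y(s))$ minimises the rescaled norm. □

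### Results in Section 3

**Proof of Lemma 4.** We first allow the $T_k$ to be negative. Write $g_k(t)=G_k(h_1(t),\dots,h_k(t))$. We construct the data inductively, maintaining two properties:

- $h_1,\dots,h_k$ vanish on $(-\infty,T_k]$;
- there are points $T_k=t_0<\dots<t_r$, with $r=2^k-1$, such that $g_k(t_j)<1$ for even $j$ and $g_k(t_j)>1$ for odd $j$.

Start with $g_0=0$ and $T_0=0$. Given stage $k$, choose points $z_j\in(t_{j-1},t_j)$ with $g_k(z_j)=1$, and choose $\theta$ with
$$1<\theta<1+\min_j|1-g_k(t_j)|.$$
For $D>|T_k|$, set $T_{k+1}=-D$ and $d_{k+1}=1/D$. Then
$$h_{k+1}(t)=(1+t/D-g_k(t))_+,$$
which vanishes for $t\le-D$. Define $G_{k+1}$ by $g_{k+1}=(g_k+2h_{k+1})/\theta$.

As $D\to\infty$, the function $g_k+2h_{k+1}$ converges pointwise to $1+|1-g_k|$. For large $D$, we therefore have $g_{k+1}>1$ at every $t_j$, and $g_{k+1}<1$ at every $z_j$. Also $g_{k+1}(-D)=0$. The $2^{k+1}$ points
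$$-D,\ t_0,\ z_1,\ t_1,\ \dots,\ z_r,\ t_r$$
complete the induction.

After stage $m$, translate $t$ and all the $T_k$ by the same amount, so that $T_m>0$. Finally, move the first test point slightly to the right of $T_m$. By continuity, its sign is preserved. □

**Proof of Lemma 5.** Let $X$ be the minimiser, and let $c_{jk}$ be the coefficient of $X_k$ in $q_j$. There are multipliers $\nu_k\ge0$, zero unless $X_k=q_k(X)$, such that
$$\kappa^{-2k}X_k=\nu_k-\sum_{j>k}c_{jk}\nu_j .$$
Put $\nu'_k=\kappa^{2k}\nu_k$ and $\zeta=X-\nu'$. Then $\zeta_k=-\sum_{j>k}c_{jk}\kappa^{-2(j-k)}\nu'_j$, so $\|\zeta\|=O(\kappa^{-2})\|\nu'\|$. Since $\|\nu'\|\le\|X\|+\|\zeta\|$, it follows that $\|\zeta\|=O(\kappa^{-2})\|X\|$ for large $\kappa$.

Both $X_k-\zeta_k$ and $X_k-q_k(X)$ are non-negative, and at least one of them is zero. Hence $X_k=\max(\zeta_k,q_k(X))$, and
$$|X_k-\bar X_k|\le|\zeta_k|+|q_k(X)-q_k(\bar X)|.$$
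Induction on $k$ gives
$$\|X-\bar X\|=O(\|\zeta\|)=O(\kappa^{-2})\bigl(\|\bar X\|+\|X-\bar X\|\bigr),$$
with constants independent of $\kappa$. Thus $X\to\bar X$. □

### Results in Section 5

**Proof of Lemma 9.** Write the two vectors as $\omega=(a,y)$ and $\omega'=(a',y')$, so that $w_\sigma=(\sigma a,y)$ and $w_{\sigma'}=(\sigma'a',y')$. The inequalities (5) become
$$e^taa'+y\cdot y'\ge\|\omega\|^2,\qquad e^{-t}aa'+y\cdot y'\ge\|\omega'\|^2.$$
Put $p=aa'/(\|\omega\|\|\omega'\|)$ and $q=y\cdot y'/(\|\omega\|\|\omega'\|)$. The required cosine is $p+q$. It is positive, since it lies between the positive numbers $e^tp+q$ and $e^{-t}p+q$.

Multiplying the two inequalities, and using $4pq\le(p+q)^2$, gives
$$1\le(e^tp+q)(e^{-t}p+q)=(p+q)^2+2pq(\cosh t-1)\le(p+q)^2\cosh^2(t/2).\qquad\square$$
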